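# Adding and Shrinking Units Finds the Smallest ReLU Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonparametric neural networks (Philipp & Carbonell, 2017) choose their own width. Random units are added during training, and a group-lasso penalty on incoming weights removes those that are not needed. We prove that this strategy ends at exactly the minimal width for every ReLU target with one hidden layer, given spherically distributed inputs, noisy labels and a linear skip connection. The main result is a dichotomy for the training objective: every local minimum, of any width, either has error above an inverse-polynomial threshold or has exactly as many units as the target. The threshold does not depend on the width or the input dimension, and weights may have either sign. Consequently, a single training run finds the minimal network with polynomially many samples and a peak width that does not depend on the dimension. The only cost that is not polynomial is the wait for a useful random unit.

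## 1 Introduction

Suppose that a dataset was generated by a neural network with $k$ hidden units, where $k$ is unknown. We would like a single training run to return a network that fits the data and has exactly $k$ units. Philipp & Carbonell (2017) proposed a method with this aim. They optimize over all widths at once, penalize the Euclidean norm of the incoming weights (the *fan-in*) of each unit, and keep inserting units with random fan-in and zero outgoing weights. They proved that their objective has a global minimum at some finite width. Whether that width is the right one, and whether training reaches it, they studied by experiment.

There are two obstacles to a proof. (A) For ReLU units, the fan-in penalty amounts to an $\ell_{2/3}$ penalty on the strengths of the units. The problem therefore stays nonconvex at infinite width, and the duality arguments used for weight decay do not apply. (B) A wide network with weights of both signs can imitate the target through groups of units that almost cancel. Small error then says little about the weights, and one must show that no such arrangement is a local minimum.

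In this paper, we overcome both obstacles for networks with one hidden layer. We show that a local minimum which fits the data moderately well is already the minimal network. The target may have any number of units in any distinct directions, with weights of any sign. We need no orthogonality, linear independence or dual certificate, and no upper bound on the width. Every other local minimum can be improved by adding a single unit.

In section 2, we define the setting and state the dichotomy. In section 3, we derive the guarantee for training. We outline the argument in section 4, discuss earlier work in section 5 and conclude in section 6. All proofs are in the appendix.

## 2 Local minima of nonparametric networks

A network of width $d_1\ge0$ on $\mathbb R^d$, $d\ge2$, is a function $f(x)=\sum_{j=1}^{d_1}a_j\max(w_j\cdot x,0)+w_0\cdot x$. Given a dataset $D$ of $N$ points, the nonparametric objective is

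$$E=\frac1{2N}\sum_{(x,y)\in D}(f(x)-y)^2+\lambda\Big(\sum_{j=1}^{d_1}|w_j|+|a|\Big),\tag{1}$$

where $|\cdot|$ is the Euclidean norm. The bracket is the fan-in regularizer of Philipp & Carbonell: one norm for each hidden unit and one for the output unit. The skip weights $w_0$ are not penalized. A *local minimum* is a local minimum in the weights at fixed width. A *zero unit* has $w_j=0$ or $a_j=0$, and we do not count such units.

Since $\max(s,0)=(|s|+s)/2$, every network can be written as

$$f(x)=\sum_jc_j|u_j\cdot x|+u_0\cdot x,\qquad u_j=w_j/|w_j|,\quad c_j=a_j|w_j|/2.\tag{2}$$

We write the target in the same form, $f^*(x)=\sum_{i=1}^k\nu_i|v_i\cdot x|+v_0\cdot x$. Here $k\ge1$, all $\nu_i$ are nonzero, and the unit vectors $v_1,\dots,v_k$ span distinct lines. The target is non-differentiable along $k$ hyperplanes, so no network with fewer than $k$ units computes it.

The datapoints are independent. The input $x$ is uniform on the sphere of radius $\sqrt d$, and $y=f^*(x)+\xi$ with bounded noise satisfying $\mathbb E[\xi\mid x]=0$. Let $\angle(u,v)=\arccos|u\cdot v|$. We measure the difficulty of the problem by any number $\Gamma\ge2$ such that

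$$k\le\Gamma,\qquad |\xi|\le\Gamma,\qquad 1/\Gamma\le|\nu_i|\le\Gamma,\qquad \angle(v_i,v_j)\ge1/\Gamma\quad(i\ne j).$$

Let $\operatorname{err}(f)=(\mathbb E(f-f^*)^2)^{1/2}$. For an absolute constant $C_1$, put

$$\gamma=\big(\Gamma\log(1/\lambda)\big)^{-C_1}.$$

We call a network *poor* if $\operatorname{err}(f)\ge\gamma$. We call it *exact* if it has exactly $k$ units, $\operatorname{err}(f)\le\lambda/\gamma$, and $|c_i-\nu_i|+|u_i-v_i|\le\lambda/\gamma$ for $1\le i\le k$ after reordering the units and changing the signs of the $u_i$.

**Theorem 1.** *There are absolute constants $C_1,C_2,C_3$ with the following property. If $0<\lambda\le\Gamma^{-C_2}$ and $N\ge(d/\lambda)^{C_3}\log(2/\delta)$, then with probability at least $1-\delta$, every local minimum of (1), of every width, is either poor or exact. Every global minimum over all widths is exact, and every exact local minimum is within $\lambda^2/\gamma^3$ of the global minimum in objective value.*

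Thus it does not matter how wide a network was at the start, or how it was trained. If training ends at a local minimum with error below $\gamma$, then every superfluous unit has been removed. The threshold depends on $\lambda$ only logarithmically and does not depend on $d$. Poor local minima do exist: the network whose penalized weights are all zero, with the best skip weights, is one.

Part of this phenomenon is present without any regularizer.

**Proposition 1.** *There is an absolute constant $C$ such that every critical point of $\operatorname{err}(f)^2$, of any width, with $\sum_j|c_j|\le B$, has either $\operatorname{err}(f)=0$ or $\operatorname{err}(f)\ge(\Gamma\log(2+B))^{-C}$.*

## 3 Training nonparametric networks

### 3.1 Adding units

We analyze the following sequential version of the scheme of Philipp & Carbonell. It keeps their objective and their way of adding units. It omits their normalization layer and leaves the choice of optimizer open.

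> **Algorithm 1.** Start from any local minimum, for example the best network without hidden units. Repeat the following round.
>
> 1. Draw a unit vector $u$. Add a unit with fan-in $u$ and outgoing weight $0$.
> 2. Take one gradient step on that outgoing weight: set it to $-G/2$, where $G=\frac1N\sum_D(f(x)-y)\max(u\cdot x,0)$.
> 3. Descend to a local minimum, by any method that neither increases $E$ nor adds units. Remove zero units.
> 4. If $E$ is not lower than at the start of the round, undo the round.

We call a round *useful* if $|G|\ge\gamma^3$.

**Theorem 2.** *Under the hypotheses of theorem 1, with probability at least $1-\delta$ over the dataset, every run of algorithm 1 has the following properties.*

1. *The network never has more than $\lambda^{-3}$ units.*
2. *At most $\gamma^{-8}$ rounds are useful.*
3. *If a round starts from a network that is not exact, there is an $i$ such that every $u$ with $\angle(u,v_i)\le\gamma^2$ makes the round useful.*
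4. *Once a round ends with an exact network, so does every later round.*

*Hence, if each draw lands within angle $\gamma^2$ of any given $v_i$ with conditional probability at least $p$, the network becomes exact after at most $\gamma^{-8}/p$ rounds in expectation. For uniformly random fan-ins, $p\ge\gamma^{3d}$.*

Take $\lambda=\Gamma^{-C_2}$. Then the peak width and the number of useful rounds are polynomial in $\Gamma$ and independent of $d$. For fixed $d$, the expected total number of rounds is polynomial as well. If fan-ins are drawn from a subspace of dimension $r$ containing the $v_i$, then $d$ is replaced by $r$ in the bound on $p$. Some superpolynomial cost is to be expected in general, because correlational query algorithms need resources $d^{\Omega(k)}$ to learn signed ReLU targets (Diakonikolas et al., 2020).

### 3.2 Descent in polynomial time

Step 3 does not hide a hard problem. Work with the form (2), always using the least-squares skip weights and the cheapest scaling of each unit. Remove any unit with $|c_j|<\lambda^7$. Otherwise, for a step size $\Delta$, consider these moves:

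- add $\pm\Delta$ to one $c_j$;
- transfer $\Delta$ from one $c_j$ to another;
- rotate one $u_j$ by $\pm\Delta$ along a vector of an orthonormal basis of its tangent space.

Apply any move that lowers $E$ by more than $\Delta^3$, and stop when no removal or move is available.

**Proposition 2.** *For $\Delta=(\lambda/d)^{C_4}$ with a suitable absolute constant $C_4$, this procedure stops after a number of moves polynomial in $d$ and $1/\lambda$. Theorem 2 remains true when it replaces step 3.*

## 4 Analysis of the landscape

The proof rests on a statement about an arbitrary residual $f-f^*$ (lemma 4). It says that at least one of three infinitesimal changes reduces the error:

- adjusting a unit placed at one of the target directions;
- weakening the units that are far from all target directions;
- pulling the remaining units towards their nearest target direction.

Suppose that the first two do not help. Weakening the far units shifts the Hermite expansion of the residual towards lower degrees. Comparing the two expansions across many scales forces almost all of the residual into high degrees, produced by units very close to the target directions. In that regime the squared error scales as the cube of the size of each cluster of units, whatever the signs within the cluster. So the third change helps.

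At a local minimum with small error, this leaves an error of order $\lambda$. The concavity of the $\ell_{2/3}$ penalty keeps distinct units at angle at least about $\lambda^{1/2}$. A superfluous unit that is this isolated would cause an error of order $\lambda^{3/4}$, which is too large.

## 5 Further background

Spurious local minima are common in ReLU networks, even for orthogonal targets (Safran & Shamir, 2018). With extra units, the loss is not locally convex near its global minima either (Safran et al., 2021).

The closest earlier result is that of Zhou, Ge & Jin (2021). They prove convergence of gradient descent below a loss threshold that does not depend on the width, when all output weights of both networks are positive. Positivity excludes obstacle (B). Proposition 1 removes this assumption from the corresponding statement about critical points. We borrow their idea of detecting units with high-degree test functions.

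Zhou & Ge (2024) allow both signs and use weight decay with a decreasing coefficient. Their local analysis begins once the objective is close to optimal on the scale of that coefficient. Chizat (2022) and Akiyama & Suzuki (2021) also use convexity over measures, together with nondegeneracy conditions. In all of these works, many units can converge to the same target unit, and weight decay is indifferent to such duplicates.

Adding one unit at a time is analyzed for convex penalties by Bach (2017). The sliding Frank-Wolfe method (Denoyelle et al., 2020) alternates insertion with local descent, and terminates under a nondegeneracy condition. Pieper & Petrosyan (2022) show that concave penalties make local solutions finite, and our use of concavity follows theirs. That norm penalties on products induce $\ell_q$ penalties is well known (e.g. Hoff, 2017).

Ho & Dinh (2021) prove that global minimizers of a two-stage adaptive group lasso select the correct width of a shallow tanh network asymptotically. They leave the plain group lasso open. Theorem 1 gives a finite-sample answer to the analogous question for ReLU networks and fan-in groups, and covers local minima. Martinelli et al. (2023) recover target networks experimentally by clustering the units of wide networks.

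Two of our tools are adapted from elliptic equations: the hole-filling iteration of Widman (1971) and the dilation identity of Pohozaev (1965).

## 6 Conclusion

We proved that the fan-in regularizer, combined with the addition of random units, finds a network of minimal width in a single run. The result concerns one hidden layer, a target that is itself a network, and spherical inputs. It uses a free skip connection, and it does not analyze the particular optimizer of Philipp & Carbonell. Our exponents are large, and we made no attempt to reduce them. Deeper networks, and a polynomial waiting time for restricted classes of targets in high dimension, remain open.

## 7 Appendix

### 7.1 Proof of theorem 1

We prove the dichotomy in a stronger form. It applies to *settled* networks, defined below, which include all local minima.

**Theorem 1 (general form of the dichotomy).** *On the event of lemma 1, every settled network is poor or exact.*

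Throughout, $C$ denotes an absolute constant that may change from line to line. We first choose $C_1\ge10$ large. We then choose $C_2$ so that $\lambda\le\gamma^{100}$ and $\lambda$ is smaller than any absolute constant we need. We choose $C_3$ last. By subtracting $v_0\cdot x$ from the labels and from the network, we may assume $v_0=0$.

We use the following definitions.

- A *measure* $\rho$ is a finite list of unit vectors (*atoms*) with real or vector weights. Its *mass* $|\rho|$ is the sum of the norms of the weights.
- We put $r_\rho(x)=\int|u\cdot x|\,d\rho(u)$. The norm $\|\rho\|$ and the inner product of measures are those of $r_\rho$ in $L^2$. Thus $\|\rho\|\le|\rho|$.
- For real $\rho$, let $g(w)=\mathbb E[r_\rho(x)|w\cdot x|]$. Then $\nabla g(u)=\mathbb E[r_\rho(x)\operatorname{sgn}(u\cdot x)x]$ and $u\cdot\nabla g(u)=g(u)$.
- The network (2) has the measure $\mu=\sum_jc_j\delta_{u_j}$, and the target has $\nu=\sum_i\nu_i\delta_{v_i}$. When a network is under discussion, $\rho=\mu-\nu$ and $\varepsilon=\|\rho\|$. Since $r_\rho$ is even, $\operatorname{err}(f)^2=\varepsilon^2+|u_0|^2$.
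- $\hat{\mathbb E}$ denotes the average over $D$.

By homogeneity, $\|\rho\|$ and $g$ are unchanged if $x$ is standard Gaussian, and we compute them in that way. Then $\mathbb E|u\cdot x||u'\cdot x|=K(u\cdot u')$, where (Cho & Saul, 2009)

$$K(t)=\tfrac2\pi\big(\sqrt{1-t^2}+t\arcsin t\big)=\sum_{m\text{ even}}\kappa_mt^m,\qquad \kappa_{m+2}=\frac{(m-1)^2}{(m+1)(m+2)}\kappa_m.\tag{3}$$

The recurrence follows from $(1-t^2)K''+tK'=K$. It gives $\kappa_m\asymp(m+1)^{-5/2}$, and $\kappa_m/\kappa_{m+n}\le1+Cn/m$ for $0<n\le4m$. All tensor degrees below are even. Put

$$T_m(\rho)=\int u^{\otimes m}d\rho,\qquad Q_m=\kappa_m\|T_m(\rho)\|^2.$$

Then $Q_m$ is the squared norm of the Hermite component of $r_\rho$ of degree $m$, and $\|\rho\|^2=\sum_mQ_m$.

**Lemma 1.** *Let $\eta\le\lambda^{11}$ be any fixed power of $\lambda/d$. If $C_3$ is large enough, the following holds with probability at least $1-\delta$. First, $\frac12I\preceq\hat{\mathbb E}xx^T\preceq2I$ and $\hat{\mathbb E}y^2\le C\Gamma^4$. Second, every network with $|\rho|\le\lambda^{-3}$ and least-squares skip weights satisfies $|u_0|\le\eta$ and, for all unit vectors $u$,*

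$$\big|\hat{\mathbb E}(f-y)^2-\hat{\mathbb E}\xi^2-\varepsilon^2\big|\le\eta,\qquad \big|\hat{\mathbb E}[(f-y)\operatorname{sgn}(u\cdot x)x]-\nabla g(u)\big|\le\eta.$$

*Proof.* Let $s,s'$ range over the functions $\operatorname{sgn}(u\cdot x)$ and the constant $1$. The level sets of $ss'$ have VC dimension $O(d)$. The entries of $xx^T$ and $\xi x$ are bounded by $d$ and $\Gamma\sqrt d$. The VC uniform law of large numbers, applied to each entry, gives

$$\|(\hat{\mathbb E}-\mathbb E)[ss'xx^T]\|\le\lambda^7\eta,\qquad|\hat{\mathbb E}[\xi sx]|\le\lambda^7\eta\qquad\text{for all }s,s'.$$

This implies the first statement. Write $|u\cdot x|=\operatorname{sgn}(u\cdot x)\,u\cdot x$. Since $\mathbb E[r_\rho x]=0$, the normal equations give $|u_0|\le C\lambda^7\eta(1+|\rho|)$. Expanding $f-y=r_\rho+u_0\cdot x-\xi$ bounds the other two quantities by $C\lambda^7\eta(1+|\rho|)^2\le\eta$. ∎

From now on we work on this event.

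Let $S=\sum_j|c_j|^{2/3}$ and $\beta=\sqrt2\,\lambda S^{-1/4}$. For fixed $c$, the regularizer equals $\sum_j|w_j|+2(\sum_jc_j^2/|w_j|^2)^{1/2}$. This is convex in the lengths $|w_j|$. Its unique minimum is at $|w_j|=\sqrt2S^{-1/4}|c_j|^{2/3}$, with value $\sqrt8S^{3/4}$. We call a network with these lengths *balanced*. For a balanced network,

$$E=\tfrac12\hat{\mathbb E}(f-y)^2+\sqrt8\,\lambda S^{3/4}.\tag{4}$$

A network is *settled* if it is balanced, has least-squares skip weights, and satisfies, for all units $j\ne l$,

$$S\le\lambda^{-3/2},\tag{S0}$$

$$\big|\nabla g(u_j)+\beta\operatorname{sgn}(c_j)|c_j|^{-1/3}u_j\big|\le\lambda^{10},\tag{S1}$$

$$\beta|c_j|^{-4/3}\le7,\qquad\beta|c_j|^{-4/3}\le7\angle(u_j,u_l)^2.\tag{S2}$$

Since $|\mu|\le S^{3/2}$, condition (S0) implies $|\rho|\le\lambda^{-3}$ and $\beta\ge\lambda^2$.

**Lemma 2.** *Every local minimum is settled and has $E\le C\Gamma^4$.*

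*Proof.* A zero unit of a local minimum has both $w_j=0$ and $a_j=0$, since otherwise we could shrink the nonzero one. Discard these units. By convexity the network is balanced and has least-squares skip weights. The balanced lengths are continuous in $c$, so we have a local minimum of (4).

Differentiating along the scaling of $f$ gives

$$\sqrt2\,\lambda S^{3/4}=\hat{\mathbb E}[(y-f)f]\le\tfrac14\hat{\mathbb E}y^2.$$

This proves (S0). It also gives $\hat{\mathbb E}(f-y)^2\le\hat{\mathbb E}y^2$, and hence the bound on $E$.

The derivative of the penalty in $c_j$ is $\beta\operatorname{sgn}(c_j)|c_j|^{-1/3}$. By lemma 1, the component of the vector in (S1) along $u_j$ is therefore at most $\eta$ in size. For a unit vector $e\perp u_j$, the one-sided derivative of (4) in $u_j$ along $e$ equals

$$c_j\hat{\mathbb E}\big[(f-y)\operatorname{sgn}((u_j+te)\cdot x)\,e\cdot x\big]$$

for all small $t>0$. It is nonnegative for both $e$ and $-e$. Lemma 1 and the continuity of $\nabla g$ give $|e\cdot\nabla g(u_j)|\le\eta$. This proves (S1).

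Since $S\mapsto S^{3/4}$ is concave, the second derivative of the penalty along a direction $\dot c$ is at most $-\frac\beta3\sum_j|c_j|^{-4/3}\dot c_j^2$. The second derivative of the loss is at most $2$ when we change $c_j$ alone. It is at most $2\angle(u_j,u_l)^2$ when we transfer weight from $c_l$ to $c_j$. This proves (S2). ∎

**Lemma 3.** *Let $\rho$ be a real measure, $0<\theta\le1$ and $L\ge1$.*

1. *For unit vectors $u,v$, we have $|\nabla g(u)|\le\|\rho\|$ and $|\nabla g(v)|\le|\nabla g(u)|+C\angle(u,v)^{1/2}\|\rho\|$.*
2. *If $\rho$ has an atom of weight $c$ at $v$, then its other atoms within angle $\theta$ of $v$ have mass at least $|c|-CL^{3/4}\theta^{-3/2}\|\rho\|-e^{-L}|\rho|$.*

*Proof.* For part 1, assume $u\cdot v\ge0$. The signs of $u\cdot x$ and $v\cdot x$ differ on a double wedge. The integral of $(e\cdot x)^2$ over this wedge is at most $C\angle(u,v)$ for every unit vector $e$. Both bounds now follow from Cauchy-Schwarz.

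For part 2, let $n_0=2L/\theta^2$. Some even $n\in[n_0,2n_0]$ has $Q_n\le4\|\rho\|^2/n_0$. For this $n$,

$$\Big|\int(v\cdot u)^nd\rho\Big|\le\|T_n(\rho)\|\le Cn_0^{3/4}\|\rho\|.$$

Since $\cos\theta\le e^{-\theta^2/2}$, the atoms at angle greater than $\theta$ contribute at most $e^{-L}|\rho|$ to the integral. ∎

The next lemma is the heart of the proof. It involves neither the data nor the regularizer.

**Lemma 4.** *There are absolute constants $C_0,\Lambda_0$ with the following property. Let $\Lambda\ge\max(\Gamma,\Lambda_0)$, and let $\rho$ be any real measure with $0<|\rho|\le e^\Lambda\|\rho\|$. Then at least one of the following holds.*

- *(a) $|\nabla g(v_i)|\ge\Lambda^{-C_0}\|\rho\|$ for some $i$.*
- *(b) $\int\phi g\,d\rho\ge\Lambda^{-C_0}\|\rho\|^2$ for some function $0\le\phi\le1$ on the unit sphere that vanishes at every $v_i$.*
- *(c) $\int X\cdot\nabla g\,d\rho\ge\|\rho\|^2$ for some tangent vector field with $|X|\le2$ that vanishes at every $v_i$.*

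*No continuity of $\phi$ or $X$ is required.*

*Proof.* Scale so that $\|\rho\|=1$, and put $\zeta=\Lambda^{-C_0}$. We assume that (a) and (b) fail, and prove (c). The constants $C$ in this proof do not depend on $C_0$. A quantity is *negligible* if it is at most $Ce^{-\Lambda^2/C}$. We choose $\Lambda_0$ after $C_0$, so negligible quantities are smaller than $\zeta$.

Write $z_i=v_i\cdot u$ and $y_i=u-z_iv_i$. We drop the index $i$ when it is fixed. We use three facts, in which $n$ is even.

**(F1)** The tensor $T_m(z^n\rho)$ is the contraction of $T_{m+n}(\rho)$ with $v^{\otimes n}$. Likewise, $T_m(z^{n-1}u\rho)$ is its contraction with $v^{\otimes(n-1)}$. Contraction does not increase norms. So, by (3), multiplying a measure by $z^n$ or $z^{n-1}u$ increases $\|\cdot\|$ by a factor of at most $C(n+1)^{5/4}$.

**(F2)** For $n\ge\Lambda^4$, the Gram matrix of the tensors $v_i^{\otimes n}$ is negligibly far from the identity. Hence

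$$\sum_i\|T_m(z_i^n\rho)\|^2\le(1+\text{negligible})\,\|T_{m+n}(\rho)\|^2.$$

**(F3)** Let $i\ne j$. Let $\sigma,\sigma'$ have mass at most $e^\Lambda$, all but a negligible part of it within angle $1/(4\Lambda)$ of $v_i$ and $v_j$ respectively. Then $\sum_{m\ge\Lambda^4}\kappa_m|\langle T_m(\sigma),T_m(\sigma')\rangle|$ is negligible. Indeed, atoms in the two caps satisfy $|u\cdot u'|^m\le e^{-m/(8\Lambda^2)}$.

Let $b\ge\Lambda^6$ be a power of two. Let $(\omega_n)$ be the probability distribution on even integers proportional to $\max(0,b/2-|n-5b/2|)$. It is supported in $(2b,3b)$, with $\omega_n\le C/b$ and $|\omega_{n+m}-\omega_n|\le Cm/b^2$. Define

$$\chi_i=\sum_n\omega_nz_i^n,\qquad\rho_i=\chi_i\rho,\qquad\alpha_i=\int\chi_i\,d\rho,\qquad\tau_i=\int\frac{\chi_i}{z_i}\,y_i\,d\rho,$$

$$\psi_i(x)=\operatorname{sgn}(v_i\cdot x)\,(\alpha_iv_i+\tau_i)\cdot x,\qquad h=\sum_i(r_{\rho_i}-\psi_i),\qquad V(b)=\sum_{m\ge2b}(b/m)^{1/4}Q_m.$$

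Here $\rho_i$ is the part of $\rho$ near $v_i$, and $\psi_i$ is its linearization at $v_i$.

*Claim 1:* We have

$$\sum_i\alpha_i^2\le Cb^{3/2}V(b),\qquad\sum_i|\tau_i|^2\le Cb^{1/2}V(b),\tag{5}$$

$$\|r_\rho-h\|^2+\sum_{m<2b}Q_m\le CV(b)+Cb\zeta.\tag{6}$$

Fix $i$. For $\tau\perp v$, let $D_m\tau$ be the sum of the $m$ tensors obtained from $v^{\otimes m}$ by replacing one factor with $\tau$. Differentiating $|w\cdot x|$ at $w=v$ shows that $\psi_i$ has the degree-$m$ tensor $\alpha_iv^{\otimes m}+D_m\tau_i$, of squared norm $\alpha_i^2+m|\tau_i|^2$. So $r_{\rho_i}-\psi_i$ has the tensor

$$H_{i,m}=T_m(\rho_i)-\alpha_iv^{\otimes m}-D_m\tau_i.$$

Put $U_{i,j}=T_j(z^b\rho)$ and $Z_i=\sum_{b<j<3b}\|U_{i,j}\|^2$. By (F2) and (3), $\sum_iZ_i\le Cb^{5/2}V(b)$.

Decompose tensors orthogonally by the number $o$ of factors orthogonal to $v$. Let $M_j=\int z^{j+b}d\rho$ and $M_j'=\int z^{j+b-1}y\,d\rho$. The parts of $U_{i,j}$ with $o=0$ and $o=1$ show that $M_j^2+j|M'_j|^2\le\|U_{i,j}\|^2$. Since $\alpha_i=\sum_j\omega_{j+b}M_j$ and $\tau_i=\sum_j\omega_{j+b}M'_j$, Jensen's inequality gives (5).

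Let $m\le b$. We bound the parts of $H_{i,m}$ in turn.

- The part with $o=0$ is $v^{\otimes m}$ times $\sum_j(\omega_{j+b-m}-\omega_{j+b})M_j$. By Cauchy-Schwarz, its squared norm is at most $Cm^2b^{-3}Z_i$.
- The part with $o=1$ is $D_m$ applied to the same sum with $M'_j$ in place of $M_j$. Its squared norm is at most $Cm^3b^{-4}Z_i$.
- Contracting a symmetric tensor of degree $m+n$ with $v^{\otimes n}$ multiplies the squared norm of part $o$ by $\binom mo/\binom{m+n}o$. For $o\ge2$ and $n\ge b$, this factor is at most $(m/b)^2$. By Jensen's inequality, the parts with $o\ge2$ contribute at most $Cm^2b^{-3}Z_i$.

Therefore

$$\sum_i\|H_{i,m}\|^2\le Cm^2b^{-1/2}V(b)\qquad(m\le b).\tag{7}$$

After multiplication by $\kappa_m$, these terms sum to at most $CV(b)$.

Let $m>b$. Jensen's inequality, (F2), (3) and (5) give

$$\kappa_m\sum_i\|T_m(\rho_i)\|^2\le\Big(1+\frac{Cb}m+\text{negligible}\Big)\sum_n\omega_nQ_{m+n},$$

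$$\kappa_m\sum_i(\alpha_i^2+m|\tau_i|^2)\le Cb^{1/2}m^{-3/2}V(b).$$

Combine these using $\|T-T'\|^2\le(1+s)\|T\|^2+(1+1/s)\|T'\|^2$ with $s=(b/m)^{1/4}$. Sum over $m$, noting that $m+n\le4m$. Together with (7), we obtain

$$\sum_m\kappa_m\sum_i\|H_{i,m}\|^2\le\sum_{m\ge2b}Q_m+CV(b)+\text{negligible}.\tag{8}$$

The same bound holds for $\|h\|^2=\sum_m\kappa_m\|\sum_iH_{i,m}\|^2$. In degrees $m\ge\Lambda^4$, the cross terms are negligible as in (F3), because $|\alpha_i|,|\tau_i|\le e^\Lambda$ and the tensors $D_m\tau_i$ at worst replace $|u\cdot u'|^m$ by $Cm^2|u\cdot u'|^{m-2}$. In lower degrees, (7) bounds the cross terms by $Ck\Lambda^2b^{-1/2}V(b)\le CV(b)$.

Next, $\sum_i\chi_i\le1+\text{negligible}$ everywhere, and $\sum_i\chi_i\ge1$ at each $v_j$. So $\phi=\max(0,1-\sum_i\chi_i)$ is admissible in (b). Since (a) and (b) fail, (5) gives

$$\langle r_\rho,r_\rho-h\rangle=\int\Big(1-\sum_i\chi_i\Big)g\,d\rho+\sum_i(\alpha_iv_i+\tau_i)\cdot\nabla g(v_i)\le Cb\zeta.$$

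Inequality (6) now follows from $\|r_\rho-h\|^2=\|h\|^2-1+2\langle r_\rho,r_\rho-h\rangle$ and $\sum_mQ_m=1$.

For the next claim, define the weaker norm $\|\sigma\|_-^2=\sum_m\frac{\kappa_m}{m+1}\|T_m(\sigma)\|^2$.

*Claim 2:* Let $b$ be the power of two in $[\Lambda^{100},2\Lambda^{100})$. If $C_0$ is large enough, then for all $i$ and all even $n\le4b$,

$$\Big\|\rho-\sum_i\rho_i\Big\|\le Cb^{-9},\qquad\|z_i^n\rho\|\le C,\qquad\|z_i^n\rho\|_-\le Cb^{-8}.\tag{9}$$

By convexity, the last two bounds also hold for $\rho_i$.

Let $W(b)=\sum_m\min(1,(b/m)^{1/4})Q_m$. Then

$$V(b)\le W(b)\le V(b)+\sum_{m<2b}Q_m,\qquad W(2b)-W(b)\ge(2^{1/4}-1)V(b).$$

By (6), every power of two $b\ge\Lambda^6$ satisfies $W(b)\le C(W(2b)-W(b))+Cb\zeta$. Hence $W(b)\le\vartheta W(2b)+Cb\zeta$ for an absolute constant $\vartheta<1$. Since $W\l e1$, iterating $j$ times gives $W(b)\le\vartheta^j+C2^jb\zeta$.

Take $j$ to be a large multiple of $\log\Lambda$, and then choose $C_0$. For the $b$ of the claim, this achieves $W(b)\le b^{-20}$ and $b\zeta\le b^{-20}$. The first bound in (9) follows from (5) and (6), as $\|\psi_i\|^2=\alpha_i^2+|\tau_i|^2$.

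The ratio $\kappa_m/\kappa_{m+n}$ is always at most $Cb^{5/2}$, and is at most $C$ for $m>b$. So (F1) gives $\|z^n\rho\|^2\le C+Cb^{5/2}W(b)$. Since $1/(m+1)\le C\min(1,(b/(m+n))^{1/4})$, it also gives $\|z^n\rho\|_-^2\le Cb^{5/2}W(b)$. This proves claim 2. We keep this value of $b$ from now on.

*Claim 3:* For each $i$,

$$\|(z_iu-v_i)\rho_i\|\le Cb^{-1/2},\qquad\|(v_i\cdot x)^2\,r_{\rho_i}\|\le C\Lambda^2b^{-1/2}.\tag{10}$$

The absolute values of the coefficients of the polynomial $(1-z^2)\chi_i$ sum to at most $C/b$. So (9) gives $\|(1-z^2)\rho_i\|\le C/b$. By (F1) and (3), $\|zu\rho_i\|^2\le\|\rho_i\|^2+C\|\rho_i\|_-^2$. Expanding the square,

$$\|(zu-v)\rho_i\|^2\le2\langle(1-z^2)\rho_i,\rho_i\rangle+C\|\rho_i\|_-^2\le C/b.$$

For the second bound, put $s=2\Lambda^2b^{-1/2}$, and call $\{|v\cdot x|\le s\}$ the slab. The mass of $\rho_i$ at angle greater than $\Lambda b^{-1/2}$ from $v$ is negligible. Orient each remaining atom so that $z>0$. Outside the slab, $u\cdot x$ has the sign of $v\cdot x$ unless $|y\cdot x|>\Lambda|y|$, an event of negligible probability. So there is a vector $\tau$ such that $r_{\rho_i}=\operatorname{sgn}(v\cdot x)\,\tau\cdot x$ outside the slab, up to an error that is negligible in $L^4$.

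Write $\tau=|\tau|e$, and integrate $r_{\rho_i}$ against the quadratic polynomial $(v\cdot x)(e\cdot x)$. The result is at most $C\|\rho_i\|_-$ in absolute value. The slab contributes at most $s\|\rho_i\|$ in absolute value. Its complement contributes at least $|\tau|/C$, up to a negligible error. Hence $|\tau|\le Cs$, and

$$\|(v\cdot x)^2r_{\rho_i}\|\le s^2\|\rho_i\|+C|\tau|+\text{negligible}\le Cs.$$

*Claim 4:* Let $n=\lceil\Lambda^4\rceil+1$ and $X_i(u)=z_i^{2n+1}(z_iu-v_i)$. Then

$$\int X_i\cdot\nabla g\,d\rho=\tfrac32\|\rho_i\|^2+O(\Lambda^{-20}).$$

The field $X_i$ is tangent to the sphere. For two atoms $u,u'$, write $t=u\cdot u'$, $\Sigma=z^2+z'^2$ and $q=tzz'$. Since $X_i(u)\cdot u'=z^{2n}(z^2t-zz')$, symmetrization gives $2\int X_i\cdot\nabla g\,d\rho=\iint F\,d\rho\,d\rho$, where

$$F=-\tfrac12(z^{2n}+z'^{2n})R+\tfrac12\,\frac{z^{2n}-z'^{2n}}{z^2-z'^2}\;tK'(t)(z^2-z'^2)^2,\qquad R=K'(t)(2zz'-t\Sigma).$$

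We now eliminate $K'$. Define

$$K_v(u,u')=\mathbb E\big[(v\cdot x)^2|u\cdot x||u'\cdot x|\big],\qquad J(t)=\sum_m\frac{4\kappa_m}{m+1}t^m.$$

Then

$$R=K_v-(1+\Sigma)K,\tag{11}$$

$$(1-t^2)K'=t(J-3K),\tag{12}$$

$$tK'\,(z^2-z'^2)^2=2q\Sigma(J-3K)-(2q+\Sigma)R.\tag{13}$$

These identities are justified as follows.

- For (11), let $I_s=I+svv^T$, and differentiate $\mathbb E|I_su\cdot x||I_su'\cdot x|$ at $s=0$. Homogeneity and the formula for $K$ give $\Sigma K+R$. Gaussian integration by parts gives $K_v-K$.
- For (12), compare coefficients using (3).
- For (13), expand $(2q+\Sigma)R=K'\cdot\big(2zz'\Sigma(1-t^2)-t(z^2-z'^2)^2\big)$ and insert (12).

It follows that $F=P_1K+P_2J+P_3K_v$ for polynomials $P_1,P_2,P_3$. Their monomials have the form $z^{2l}z'^{2l'}$ or $qz^{2l}z'^{2l'}$ with $n-1\le l+l'\le n+1$. The absolute values of their coefficients sum to at most $Cn$.

The coefficients of $P_1$ sum to $3$. To see this, set $z=z'=q=1$. The first term of $F$ contributes $3$. In (13), the coefficient of $K$ is $(2q+\Sigma)(1+\Sigma)-6q\Sigma=0$.

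Consider one monomial, where by symmetry $l\ge l'$ and so $2l\ge\Lambda^4$. It equals $P(u)\cdot P'(u')$, where $(P,P')$ is either $(z^{2l}v,\,z^{2l'}v)$ or $(z^{2l+1}u,\,z^{2l'+1}u)$. By (F1), multiplication by $P$ or $P'$ has norm at most $C\Lambda^5$. Write

$$z^{2l+1}u-v=z^{2l}(zu-v)+(z^{2l}-1)v,\qquad z^{2l}-1=(z^2-1)\sum_{j<l}z^{2j}.$$

Claim 3 and the bound $\|(1-z^2)\rho_i\|\le C/b$ show that $P\rho_i$ and $P'\rho_i$ are both within $C\Lambda^{-45}$ of $v\rho_i$. For $j\ne i$, the measure $P\rho_j$ has negligible mass. So (9) gives

$$\|P\rho-v\rho_i\|\le C\Lambda^{-45},\qquad\|P'\rho\|\le C\Lambda^5.\tag{14}$$

We integrate the monomial against each of the three kernels.

- Against $K$, we get $\langle P\rho,P'\rho\rangle=\sum_j\langle v\rho_i,P'\rho_j\rangle+O(\Lambda^{-40})$. The term $j=i$ is $\|\rho_i\|^2+O(\Lambda^{-45})$. For $j\ne i$, the degrees $m\ge\Lambda^4$ are negligible by (F3), and the lower degrees contribute at most $C\Lambda^2\|\rho_i\|_-\|P'\rho_j\|$. The total is $\|\rho_i\|^2+O(\Lambda^{-40})$.
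- Against $J$, the absolute value is at most $4\|P\rho\|_-\|P'\rho\|$. This is $O(\Lambda^{-40})$ by (9) and (14).
- Against $K_v$, the absolute value is at most $\|(v\cdot x)^2r_{P\rho}\|\,\|P'\rho\|$. Splitting at $|v\cdot x|=\Lambda$ shows that $\|(v\cdot x)^2r_\sigma\|\le\Lambda^2\|\sigma\|+\text{negligible}$ whenever $|\sigma|\le2e^\Lambda$. Apply this to $\sigma=P\rho-v\rho_i$, and use (10) and (14). The result is $O(\Lambda^{-38})$.

Summing over the monomials proves claim 4.

Finally, the argument used for the terms $j\ne i$ also shows that $|\langle\rho_i,\rho_j\rangle|\le\Lambda^{-40}$. Together with (9), this gives $\sum_i\|\rho_i\|^2=1+O(\Lambda^{-20})$. So $X=\sum_iX_i$ satisfies

$$\int X\cdot\nabla g\,d\rho=\tfrac32+O(\Lambda^{-19}).$$

We have $|X|\le\sum_iz_i^{2n}\le2$. Each $X(v_j)$ is negligible, so redefining it to be zero changes the integral negligibly. This proves (c). ∎

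*Proof of theorem 1.* Consider a settled network that is not poor, so that $\varepsilon\le\gamma$. Put $\ell=\Gamma\log(1/\lambda)$. We write $A$ for a power of $\ell$ whose exponent is absolute and independent of $C_1$. It may change from line to line. By our choice of constants, $A\le1/\gamma\le\lambda^{-1/100}$. We always use lemma 3 with $L=10\log(1/\lambda)$, so that $e^{-L}|\rho|\le\lambda^7$.

By lemma 3, $\mu$ has mass at least $1/(2\Gamma)$ within angle $\ell^2\gamma^{2/3}$ of each $v_i$. In particular, $S\ge1/A$ and $\beta\le A\lambda$.

*Claim 1:* $\varepsilon\le A\beta$.

We may assume $\varepsilon\ge\beta\ge\lambda^2$. Then lemma 4 applies with $\Lambda=5\ell$. The integrals in (b) and (c) involve only the atoms of $\mu$. By (S1), they are at most $2\lambda^{10}|\mu|\le2\lambda^7$, so (b) and (c) fail. Hence some $i$ has $|\nabla g(v_i)|\ge\varepsilon/A$.

Let $\theta=\ell^2\varepsilon^{2/3}$. By lemma 3, the units within angle $\theta$ of $v_i$ have mass at least $1/(2\Gamma)$. Let $j$ be one of them. If $C_1$ is large, part 1 of lemma 3 gives $|\nabla g(u_j)|\ge\frac12|\nabla g(v_i)|$. Then (S1) gives

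$$\beta|c_j|^{-1/3}\ge\varepsilon/A.\tag{15}$$

If $j$ is the only such unit, then $|c_j|\ge1/(2\Gamma)$. Otherwise, (S2) gives $\beta|c_j|^{-4/3}\le28\theta^2$. Combined with (15), this yields

$$|c_j|\ge\frac{\varepsilon}{A\theta^2}\ge\frac{\varepsilon^{-1/3}}{A}\ge1$$

for large $C_1$. In both cases, (15) proves the claim.

*Claim 2:* $\varepsilon\le A\lambda$, $\beta\ge\lambda/A$, and $1/A\le|c_j|\le A$ for every unit.

By (S1) and claim 1, $\beta|c_j|^{-1/3}\le\varepsilon+\lambda^{10}\le A\beta$. So $|c_j|\ge1/A$. Multiplying (S1) by $c_ju_j$ and summing gives

$$\beta S\le-\int g\,d\mu+\lambda^7=-\varepsilon^2-\int g\,d\nu+\lambda^7.\tag{16}$$

The right side is at most $\Gamma^2\varepsilon+\lambda^7\le A\beta$. So $S\le A$, and the rest of the claim follows.

*Claim 3:* The network has exactly $k$ units.

Now put $\theta=\lambda^{3/5}$. By (S2) and claim 2, any two units are at angle at least $\sqrt\lambda/A>2\theta$. Any two of the $v_i$ are also at angle greater than $2\theta$.

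Every atom of $\rho$ has weight at least $1/A$ in absolute value, while $CL^{3/4}\theta^{-3/2}\varepsilon\le A\lambda^{1/10}$. So by lemma 3, every atom of $\rho$ has another atom within angle $\theta$. It follows that each unit is within $\theta$ of exactly one $v_i$, and each $v_i$ is within $\theta$ of exactly one unit. This proves claim 3.

Number and orient the units so that $u_i$ is close to $v_i$. Take an even $n$ with $8\Gamma^2L+1\le n\le A$. Then

$$\Big|\int z_i^{n-1}u\,d\rho\Big|\le\|T_n(\rho)\|\le A\lambda.$$

The atoms other than $u_i$ and $v_i$ contribute at most $\lambda^7$ to this integral, and $1-(v_i\cdot u_i)^{n-1}\le n\theta^2\le A\lambda$. Hence $|c_iu_i-\nu_iv_i|\le A\lambda$, which gives $|c_i-\nu_i|+|u_i-v_i|\le A\lambda$. Also $\operatorname{err}(f)\le\varepsilon+\eta\le A\lambda$. So the network is exact. By lemma 2, the dichotomy holds for all local minima.

It remains to prove the statements about global minima. Let $E_0=\frac12\hat{\mathbb E}\xi^2$. By lemma 1 and (4), settled networks satisfy

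$$E\ge E_0+\gamma^2/3\ \text{ if poor},\qquad E\le E_0+\lambda/\gamma\ \text{ if exact}.\tag{17}$$

The balanced target also satisfies the second bound. At each fixed width $d_1\ge k$, the objective is coercive and attains its minimum. By (17), every minimizer is exact, so the minimum over all widths is already attained at width $k$.

For an exact settled network, the loss is within $\lambda^2/\gamma^2$ of $E_0$, and the penalty is within $A\lambda^2/\gamma$ of that of the balanced target. So the objectives of two such networks differ by at most $\lambda^2/\gamma^3$. ∎

### 7.2 Proof of proposition 1

*Proof.* At a critical point, $u_0=0$ and $\nabla g(u_j)=0$ for every nonzero unit. Suppose that $0<\varepsilon<1$, and apply lemma 4 with $\Lambda=\max(\Lambda_0,\Gamma,\log(|\rho|/\varepsilon))$. The integrals in (b) and (c) vanish, so (a) holds.

Assume that $\varepsilon\le\Lambda^{-C}$ for a large $C$. Part 2 of lemma 3, with $L=\Lambda$, gives a unit within angle $\Lambda^{-3C_0}$ of each $v_i$. Part 1 then gives $|\nabla g(v_i)|\le C\Lambda^{-3C_0/2}\varepsilon$ for all $i$, contradicting (a).

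So $\varepsilon>\Lambda^{-C}$. Since $\Lambda\le C\Gamma\log(2+B)+\log(1/\varepsilon)$, the proposition follows after enlarging $C$. ∎

### 7.3 Proof of theorem 2

*Proof.* We use only that each round starts from a settled network, and that initially $E\le C\Gamma^4$.

1. By (S2), every unit has $|c_j|^{2/3}\ge\sqrt{\beta/7}\ge\lambda/\sqrt7$. By (S0), there are at most $\sqrt7\lambda^{-5/2}$ units. A round adds only one more.

2. The loss has second derivative at most $2$ in the new outgoing weight. So steps 1 and 2 lower the loss by at least $G^2/4$, and raise the penalty by at most $\lambda(1+|G|/2)$. A useful round therefore lowers $E$ by at least $\gamma^7$. No round raises $E$, and initially $E\le1/\gamma$.

3. By theorem 1, the network is poor, so $\varepsilon\ge\gamma/2$. Inequality (16) uses only (S0) and (S1), with left side $0$ if there are no units. It gives $-\int g\,d\nu\ge\varepsilon^2-\lambda^7$. So some $i$ has $|g(v_i)|\ge\varepsilon^2/(2\Gamma^2)$. The function $g$ is even and $\varepsilon$-Lipschitz. Hence $|g(u)|\ge\varepsilon^2/(4\Gamma^2)$ whenever $\angle(u,v_i)\le\gamma^2$. The training residual is orthogonal to linear functions, so $G=\frac12\hat{\mathbb E}[(f-y)|u\cdot x|]$. Lemma 1 gives $|G|\ge\gamma^3$.

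4. This follows from (17), because no round raises $E$.

Until the network is exact, each round is useful with conditional probability at least $p$. So $p$ times the expected number of these rounds is at most $\gamma^{-8}$. The unit sphere is covered by at most $(6/\gamma^2)^d$ caps of angle $\gamma^2$. Each such cap therefore has uniform probability at least $\gamma^{3d}$. ∎

### 7.4 Proof of proposition 2

*Proof.* We take $\eta\le\Delta^3$ in lemma 1. The descent starts with $E\le C\Gamma^4\le\lambda^{-1/10}$. By (4), this bound implies (S0).

Removing a unit with $|c_j|<\lambda^7$ raises the loss by at most $\lambda^{-1/10}|c_j|$. By concavity, it lowers the penalty by at least $\beta|c_j|^{2/3}\ge\lambda^2|c_j|^{2/3}$, which is larger. So $E$ never increases. There are at most $\lambda^{-3}$ removals and $\lambda^{-1}\Delta^{-3}$ moves. It remains to show that the final network is settled.

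At the end, all $|c_j|\ge\lambda^7$. So the second and third derivatives of (4) along the first two kinds of moves are bounded by $\lambda^{-C}$, where $C$ does not depend on $C_4$. Neither direction of such a move lowers $E$ by more than $\Delta^3$, and the same is true if the skip weights are held fixed. By Taylor's theorem, the first derivative along the move is at most $\lambda^{-C}\Delta$ in size, and the second derivative is at least $-\lambda^{-C}\Delta$.

Since $\beta|c_j|^{-4/3}\ge\lambda^5$, the computations of lemma 2 now give (S2) when $C_4$ is large. They also bound the component of the vector in (S1) along $u_j$ by $\lambda^{-C}\Delta+\eta$.

The proof of lemma 3 shows that $\nabla g$ is Hölder continuous with exponent $1/2$ and constant $C\varepsilon$. So, by lemma 1, rotating $u_j$ by $\pm\Delta$ along a basis vector $e$ changes $E$ by

$$\pm c_j\Delta\,e\cdot\nabla g(u_j)+O(\lambda^{-C}\Delta^{3/2}).$$

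Neither sign lowers $E$ by more than $\Delta^3$. Hence the tangential component of $\nabla g(u_j)$ has norm at most $\sqrt d\,\lambda^{-C}\Delta^{1/2}$. For large $C_4$, this completes the proof of (S1). The final network is settled, so the proof of theorem 2 applies unchanged. ∎
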